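# An off-policy Q-learning algorithm for optimal output feedback control under necessary and sufficient conditions on the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which input-output data suffice to learn the optimal output feedback policy of a discrete-time LTI system with $m$ inputs, order $n$ and lag $\ell$. We then give an off-policy Q-learning algorithm that succeeds on all such data. It keeps the guarantees that Alsalti, Lopez and Müller proved under persistence of excitation: well-posed iterations, stabilizing policies and quadratic convergence. The rank of the data can fall short of the rank needed for identification by $m$, and by no more. In contrast to state feedback, this can happen for an unstable plant. It cannot happen if the state matrix is invertible, in which case the shortest successful experiment has exactly $(m+1)\ell+n$ samples. Finally, we consider plants for which only upper bounds on the order and the lag are known.

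## 1. Introduction

Reinforcement learning computes optimal controllers from measurements when no model is available. For the linear quadratic regulator (LQR) with measured states, Lopez et al. (2023) gave an off-policy Q-learning algorithm in which each iteration solves one Lyapunov equation built from a fixed batch of data. When only outputs are measured, a window of past inputs and outputs can replace the state (Lewis and Vamvoudakis, 2011; Rizvi and Lin, 2019).

Alsalti et al. (2023a) combined these ideas. Their main theorem assumes a stabilizing initial policy and an input that is persistently exciting (PE) of order $\ell+n+1$. It states that each Bellman equation has a unique solution, that every policy is stabilizing, and that the policies converge quadratically to the optimal one. Xie et al. (2025) treat more general substitutes for the state, again with a PE input. Lin and Huang (2026) pass to an ancillary system with a known input matrix, which removes the rank requirement on the current input. All three works require the data matrix of the substitute state to have full row rank, so that the data determine a model.

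The weakest possible assumption is *informativity*: one policy is optimal for every system that could have produced the data. With measured states, informative data either identify the plant or belong to a degenerate case in which the plant is stable and the optimal gain is zero (van Waarde et al., 2020, Thm. 26). Polderman (1986) reached a related conclusion in adaptive control. With input-output data, exact conditions and shortest experiments are known for *identification* (van Waarde, 2021; Camlibel and Rapisarda, 2024; Camlibel et al., 2024). We are not aware of an exact condition for optimal control. The state feedback results do not supply one, because the unknown parameters affect only the newest output in the window.

**Contribution:** We replace persistence of excitation in the theorem of Alsalti et al. (2023a) by a necessary and sufficient condition that can be checked from the data (Theorem 1). The algorithm attaining it handles rank-deficient data, and each policy it returns stabilizes every system that explains the data. We show that the rank deficiency is at most $m$, and is zero if the state matrix is invertible. This gives sample lower bounds for all learning methods and all linear policies of finite memory (Theorem 2). An example with deficiency $m$ shows that the state feedback dichotomy fails for output feedback. Theorem 3 addresses unknown order and lag.

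**Paper structure:** Section 2 states the problem and analyzes the systems that explain the data. Section 3 presents the algorithm and the theorems. Section 4 gives a comparison and the example, and Section 5 concludes.

**Notation:** We write $s_{[i,j]}$ for the stacked vector of $s_i,\dots,s_j$, and $\|z\|_P^2=z^\top Pz$. A matrix is Schur if its eigenvalues lie in the open unit disc. An input is PE of order $L$ if its Hankel matrix with $L$ block rows has full row rank.

The plant is an unknown minimal (controllable and observable) system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and $n\ge1$. A *sample* is a pair $w_k=(y_k,u_k)$. The matrix $\mathscr O_j$ stacks $C,CA,\dots,CA^{j-1}$, with $\ker\mathscr O_0=\mathbb R^n$. The lag $\ell$ is the least $j$ with $\operatorname{rank}\mathscr O_j=n$. The input-output trajectories of length $j$ form a space $\mathfrak B_j$ of dimension $mj+\operatorname{rank}\mathscr O_j$.

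## 2. Problem formulation

The goal is to minimize
$$\sum_{k\ge0}w_k^\top\hat Qw_k,\qquad \hat Q=\operatorname{diag}(Q_y,R)\succ0.\tag{2}$$
The unique optimal input is $u_k=-K_x^*x_k$, where $K_x^*=(R+B^\top P_xB)^{-1}B^\top P_xA$ and $P_x\succ0$ is the stabilizing solution of the Riccati equation.

We call the elements of $\mathfrak B_\ell$ *windows* and put $z_k=w_{[k-\ell,k-1]}$. We identify $\mathfrak B_\ell$ with $\mathbb R^\nu$, where $\nu=m\ell+n$, by keeping all inputs and $n$ suitable output entries. This is the non-minimal state of Alsalti et al. (2023b). By observability $x_k=Tz_k$ for some $T$, so the optimal policy is $u_k=-K_z^*z_k$ with $K_z^*=K_x^*T$. The windows obey
$$z_{k+1}=Fz_k+Gu_k.\tag{3}$$
Here $Gu$ is the window whose newest input is $u$ and whose other entries vanish, so $G$ is known and injective. The pair $(F,G)$ is controllable: from rest one can steer (1) to any state and then apply any $\ell$ inputs.

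The data are finitely many noise-free trajectories of (1), each with more than $\ell$ samples. Their transitions $(z_k,u_k,z_{k+1})$ form the columns of matrices $Z_0,U_0,Z_1$, and $Z_1=FZ_0+GU_0$. The *deficiency* of the data is
$$\delta=\nu-\operatorname{rank}Z_0.$$
A PE input of order $\ell+n+1$ gives $\delta=0$ (Willems et al., 2005; Alsalti et al., 2023b).

**Definition 1.** A system *explains* the data if it is minimal, has order $n$ and lag $\ell$, and reproduces all recorded trajectories. A policy $u_k=-\mathcal Kw_{[k-h,k-1]}$ of memory $h\ge\ell$ is *optimal* for a minimal system if it agrees with the optimal state feedback of that system along all its trajectories. The data are *informative* if one policy of memory $\ell$ is optimal for all explaining systems.

If the data are not informative, then any such policy computed from the data, $n$ and $\ell$ fails to be optimal for some plant that could have produced them.

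### 2.1 Policy iteration for the window dynamics

It is convenient to average the stage cost over the window. For $z=w_{[-\ell,-1]}$, define
$$\|z\|_M^2=\frac1\ell\sum_{j=1}^\ell\|w_{-j}\|_{\hat Q}^2,\qquad \|z\|_{M_0}^2=\sum_{j=1}^\ell\frac{\ell-j+1}{\ell}\|w_{-j}\|_{\hat Q}^2 .$$
Then $M\succ0$. Counting the windows that contain each sample gives
$$\sum_{k\ge0}\|z_k\|_M^2=\|z_0\|_{M_0}^2+\sum_{k\ge0}\|w_k\|_{\hat Q}^2.\tag{4}$$
Hence the left side has the same minimizers as (2). The next lemma is the result of Hewer (1971) in the form needed here.

**Lemma 1.** *Consider any system of the form (3) with $G$ injective and cost $\sum_k\|z_k\|_M^2$, where $M\succ0$. For a stabilizing gain $K$, put $F_K=F-GK$ and let $P_K=M+F_K^\top P_KF_K$. Starting from a stabilizing $K^{(0)}$, define*
$$P^{(i)}=P_{K^{(i)}},\qquad K^{(i+1)}=(G^\top P^{(i)}G)^{-1}G^\top P^{(i)}F.\tag{5}$$
*Every $K^{(i)}$ is stabilizing, and $M\preceq P^{(i+1)}\preceq P^{(i)}$. The gains converge to the unique optimal gain $K^*$, and $\|K^{(i+1)}-K^*\|\le c\|K^{(i)}-K^*\|^2$ for a constant $c$. A stabilizing $K$ is optimal if and only if $G^\top P_KF_K=0$.*

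*Proof.* The input $-K^{(i+1)}z$ minimizes $\|Fz+Gu\|_{P^{(i)}}$. Therefore $F_{K^{(i+1)}}^\top P^{(i)}F_{K^{(i+1)}}\preceq P^{(i)}-M$, which gives stability and monotonicity. So $P^{(i)}$ and $K^{(i)}$ converge. Their limits $P$ and $K$ satisfy $P=M+F_K^\top PF_K$ and $G^\top PF_K=0$.

For any pair with these two properties, completing the square shows that every finite-cost trajectory has cost
$$\|z_0\|_P^2+\sum_{k\ge0}\|G(u_k+Kz_k)\|_P^2 .$$
This proves optimality, uniqueness and the last claim. Applied to the policy $K^{(i)}$, it also gives $0\preceq P^{(i)}-P\preceq c_1\|K^{(i)}-K^*\|^2P^{(0)}$, where $c_1=\|G^\top PG\|/\lambda_{\min}(M)$. The rate follows from
$$K^{(i+1)}-K^*=(G^\top P^{(i)}G)^{-1}G^\top(P^{(i)}-P)F_{K^*}.\qquad\blacksquare$$

### 2.2 Systems that explain the data

We first record a way to perturb a system without changing its order or lag. Camlibel and Rapisarda (2024, Sec. 9) use perturbations of this kind to study identification.

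**Lemma 2.** *Let $(A,B,C)$ be observable with lag $\ell$, and let the columns of $D_x,D_0,\dots,D_{\ell-1}$ lie in $\ker\mathscr O_{\ell-1}$. The input-output sequences satisfying*
$$\chi_{k+1}=A\chi_k+Bu_k+D_x\chi_k+\sum_{j=0}^{\ell-1}D_ju_{k+j},\qquad y_k=C\chi_k\tag{6}$$
*are exactly the trajectories of $(A',B',C)$, where $A'=A+D_x$ and $B'=B+\sum_j(A')^jD_j$. This system is observable with lag $\ell$.*

*Proof.* By induction, $C(A')^i=CA^i$ for $i\le\ell-1$. This gives the last claim, and also $C(A')^iD_j=0$ for $i\le\ell-2$. Put
$$s_k=\sum_{j=1}^{\ell-1}\sum_{i=0}^{j-1}(A')^{j-1-i}D_ju_{k+i}.$$
Then $Cs_k=0$ and $s_{k+1}-A's_k=\sum_{j\ge1}\big(D_ju_{k+j}-(A')^jD_ju_k\big)$. The substitution $x_k=\chi_k-s_k$ thus turns (6) into $x_{k+1}=A'x_k+B'u_k$, $y_k=Cx_k$. ∎

Let the rows of $J\in\mathbb R^{\delta\times\nu}$ be a basis of the left kernel of $Z_0$. Let the columns of $E\in\mathbb R^{\nu\times q}$ be a basis of the windows that vanish outside their newest output. Then $q=\dim\ker\mathscr O_{\ell-1}$ and $1\le q\le p$. Define
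$$F_\Delta=F+E\Delta J,\qquad\Delta\in\mathbb R^{q\times\delta}.$$
Each model $(F_\Delta,G)$ shifts the window and appends a sample, so it generates input-output trajectories that satisfy (4). We will also use the condition
$$\operatorname{rank}\begin{bmatrix}Z_0&Z_1&G\end{bmatrix}=\nu.\tag{7}$$
It can be tested on the raw stacked samples. When it holds, $\mathfrak B_\ell$, $E$ and $J$ are known from the data.

**Lemma 3.** *Each $(F_\Delta,G)$ is the window model of a system $(A_\Delta,B_\Delta,C)$ that depends polynomially on $\Delta$ and equals (1) at $\Delta=0$. This system explains the data for all small $\Delta$, and for all but finitely many $\Delta$ on any line through $0$. If (7) holds, the window model of every explaining system is of the form $(F_\Delta,G)$.*

*Proof.* Describe a window by its $\ell$ inputs and by the state $\chi$ of (1) at its first sample. In these coordinates $\operatorname{im}E=\ker\mathscr O_{\ell-1}\times\{0\}$. The model $(F_\Delta,G)$ then becomes (6), with coefficients $D_x,D_j$ linear in $\Delta$, and Lemma 2 provides $(A_\Delta,B_\Delta,C)$. This system reproduces the data because $JZ_0=0$. Some maximal minor of its controllability matrix is a polynomial in $\Delta$ that is nonzero at $0$, which proves the second claim.

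Now assume (7). The window space of an explaining system has dimension $\nu$ and contains the columns of $Z_0$, $Z_1$ and $G$, so it equals $\mathfrak B_\ell$. Let $F'$ be the window matrix of that system. The windows $F'z$ and $Fz$ differ only in the newest output, and $(F'-F)Z_0=0$. Hence $F'-F=E\Delta J$ for some $\Delta$. ∎

In particular, the data identify the plant exactly when $\delta=0$. The next lemma is the basis of our necessity results. Its proof first considers large perturbations, as van Waarde et al. (2020) do for state feedback. It then applies the return difference identity, which goes back to Kalman (1964), along a line of explaining systems.

**Lemma 4.** *Suppose that one policy of memory $h\ge\ell$ is optimal for all explaining systems, and let $\Phi=F-GK_z^*$. Then:*

*(a) $\delta\le m$, and (7) holds.*

*(b) If $A$ is invertible, then $\delta=0$.*

*(c) If $h=\ell$, then $J\Phi^kE=0$ for all $k\ge0$.*

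*Proof.* We may assume $\delta>0$. Fix a nonzero $e\in\operatorname{im}E$ and a nonzero row $\eta$ with $\eta Z_0=0$. Call $\theta\in\mathbb R$ admissible if $F+\theta e\eta$ describes an explaining system. By Lemma 3, all but finitely many $\theta$ are admissible.

Let $\mathcal K$ be the common policy. Start the loop
$$z_{k+1}=Fz_k+Gu_k+ed_k,\qquad u_k=-\mathcal Kw_{[k-h,k-1]}+v_k$$
from rest, with $w_k$ the newest sample of $z_{k+1}$. In the delay variable $\lambda$, write its rational transfer functions as
$$w=Vv+gd,\qquad\eta z=fv+td.$$
We have $f(0)=0$, $t(0)=0$ and $g(0)\ne0$. After a pulse in $v$ or $d$, the signal $w$ is eventually an optimal trajectory of the plant. Hence these four functions have no poles in $|\lambda|\le1$. For $d=0$ the input is $u_k=-K_z^*z_k+v_k$, so
$$f(\lambda)=\lambda\eta(I-\lambda\Phi)^{-1}G.$$
By controllability, $f\not\equiv0$.

The system with parameter $\theta$ is obtained by setting $d=\theta\eta z+d'$. Its response to a pulse in $d'$ is $g/(1-\theta t)$. For admissible $\theta$ this response is again eventually optimal, so it has no poles in $|\lambda|\le1$. Suppose that $t\not\equiv0$. By the open mapping theorem, for every large $\theta$ there is a small $\lambda$ with $t(\lambda)=1/\theta$ and $g(\lambda)\neq0$. This is a pole, so in fact $t\equiv0$. For $h=\ell$ we have $t=\lambda\eta(I-\lambda\Phi)^{-1}e$, which proves (c).

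Since $t\equiv0$, the transfer function from $v$ to $w$ for the parameter $\theta$ is
$$V_\theta=V+\theta\psi,\qquad\psi=gf.$$
For a minimal system started from rest with $u_k=-K_x^*x_k+v_k$ and finitely supported $v$, the cost (2) equals $\sum_kv_k^\top(R+B^\top P_xB)v_k$. By Parseval's identity, $V_\theta(1/\lambda)^\top\hat QV_\theta(\lambda)$ is therefore independent of $\lambda$ for each admissible $\theta$. Its coefficient of $\theta^2$ gives
$$\psi(1/\lambda)^\top\hat Q\,\psi(\lambda)=\Omega\tag{8}$$
for a constant matrix $\Omega$. Evaluating on the unit circle and using $\psi\not\equiv0$ shows that $\Omega\ne0$.

At $\lambda=1$, (8) yields $\eta(I-\Phi)^{-1}G\ne0$. This holds for every nonzero $\eta$ in the left kernel of $Z_0$, so $\delta\le m$. Suppose that a nonzero row $\mu$ annihilates $Z_0$, $Z_1$ and $G$. Then $\mu\Phi Z_0=\mu(Z_1-GU_0)=0$. So $\eta=\mu(I-\Phi)$ is nonzero, annihilates $Z_0$, and satisfies $\eta(I-\Phi)^{-1}G=0$. This contradiction proves (7), and hence (a).

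Finally, let $A$ be invertible. For a small admissible $\theta\neq0$, the state matrix given by Lemma 3 is invertible too. For both systems the optimal closed-loop matrix is then invertible, by the identity
$$A-BK_x^*=(I+BR^{-1}B^\top P_x)^{-1}A.$$
The transfer function from $v$ to the state is $(\lambda^{-1}I-A+BK_x^*)^{-1}B$, and likewise for the perturbed system. Hence $V$, $V_\theta$ and $\psi$ stay bounded as $\lambda\to\infty$. Since $\psi(0)=0$, letting $\lambda\to0$ in (8) gives $\Omega=0$. This contradiction proves (b). ∎

## 3. Q-learning algorithm for informative data

The Bellman equation of Alsalti et al. (2023a) needs $\nu+m$ transitions whose pairs $(z,u)$ are linearly independent. Informative data may contain fewer. Assuming (7), we complete them as follows.

- Select $\nu-\delta$ recorded transitions whose initial windows span $\operatorname{im}Z_0$.
- Extend these windows to a basis by $\delta$ further windows. Give each a successor by dropping its oldest sample and appending $(y,0)$, with *any* $y$ for which the result lies in $\mathfrak B_\ell$. The true output is one such $y$, so a choice exists.
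- Add the $m$ transitions $(0,u,Gu)$, with $u$ running over the unit vectors. As in Lin and Huang (2026), this uses the fact that $G$ is known.

Collect the pairs $(z,u)$ in $Z$, the successors in $Z^+$, and the newest samples of the successors in $W$. The matrix $Z$ is square and nonsingular. By construction
$$Z^+Z^{-1}=\begin{bmatrix}\hat F&G\end{bmatrix},\qquad\hat F=F_{\Delta_0}\ \text{ for some }\Delta_0 .$$
With $\Sigma_i=\begin{bmatrix}I\\-K^{(i)}\end{bmatrix}Z^+$, the Q-learning iteration is
$$Z^\top\Theta^{(i+1)}Z=W^\top\hat QW+\Sigma_i^\top\Theta^{(i+1)}\Sigma_i,\qquad K^{(i+1)}=\big(\Theta_{uu}^{(i+1)}\big)^{-1}\Theta_{uz}^{(i+1)},\tag{9}$$
where the subscripts denote blocks with respect to $(z,u)$.

If $\delta=0$, we return the policy $\bar K^{(i)}=K^{(i)}$. If $\delta>0$, some transitions were invented, and we correct $K^{(i)}$ so that it stabilizes the plant. Let $\mathcal S$ be the set of windows from which some input keeps the state of $(\hat F,G)$ in $\operatorname{im}Z_0$ and drives it to zero exponentially. This is the largest stabilizability subspace in $\operatorname{im}Z_0$. Standard methods compute it, together with a linear map $H^{(0)}:\mathcal S\to\mathbb R^m$ for which $\hat F-GH^{(0)}$ maps $\mathcal S$ into itself and is Schur there (Trentelman et al., 2001, Ch. 4).

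Apply (5) to the system restricted to $\mathcal S$, with inputs $u=-H^{(0)}z+u'$ subject to $Gu'\in\mathcal S$, starting from $u'=0$. Let $H^{(i)}$ be the resulting total gains. (If only $u'=0$ is allowed, then $H^{(i)}=H^{(0)}$.) Let $\Pi_i$ be the projector onto $\mathcal S$ that is orthogonal with respect to
$$P^{(i)}=M_0+\begin{bmatrix}I\\-K^{(i)}\end{bmatrix}^\top\Theta^{(i+1)}\begin{bmatrix}I\\-K^{(i)}\end{bmatrix}.$$
The returned policy is
$$\bar K^{(i)}=H^{(i)}\Pi_i+K^{(i)}(I-\Pi_i).\tag{10}$$

> **Algorithm 1: Off-policy Q-learning from informative data**
> 1. Check (7) and construct $Z$, $Z^+$ and $W$.
> 2. Set $i=0$ and choose $K^{(0)}$ such that $\hat F-GK^{(0)}$ is Schur.
> 3. Compute $\Theta^{(i+1)}$ and $K^{(i+1)}$ from (9).
> 4. Return $\bar K^{(i)}=K^{(i)}$ if $\delta=0$, and the policy (10) otherwise.
> 5. Increase $i$ and repeat from Step 3.

**Remark 1.** Step 2 needs no prior knowledge of the plant. The pair $(\hat F,G)$ is known, so a stabilizing gain can be found by pole placement whenever one exists.

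To state the main result, let $\mathcal T$ be the set of $q\times\delta$ matrices with nonnegative integer entries whose sum is at most two. It has $(q\delta+1)(q\delta+2)/2$ elements.

**Theorem 1.** *The data are informative if and only if the following conditions hold, for any fixed choice of the completion.*

*(i) The rank condition (7) holds and $(\hat F,G)$ is stabilizable.*

*(ii) The optimal gain $K$ of $(\hat F,G)$ satisfies $J(\hat F-GK)^kE=0$ for $0\le k<\nu$.*

*(iii) For each $\Delta\in\mathcal T$, one step of (5) for the model $(\hat F+E\Delta J,G)$ leaves $K$ unchanged.*

*In that case, for every completion and every choice in Step 2:*

*(a) The Bellman equation in (9) has a unique solution at each iteration.*

*(b) $K^{(i)}\to K_z^*$, and $\|K^{(i+1)}-K_z^*\|\le c\|K^{(i)}-K_z^*\|^2$ for a constant $c$.*

*(c) Each $\bar K^{(i)}$ stabilizes every explaining system. Moreover, $\|\bar K^{(i)}-K_z^*\|\le\epsilon_i$, where $\epsilon_i\to0$ and $\epsilon_{i+1}\le c'\epsilon_i^2$ for a constant $c'$.*

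*Proof.* We begin with an observation. Let $\Phi$ be any Schur matrix with $J\Phi^kE=0$ for all $k\ge0$, and put $\Phi_\Delta=\Phi+E\Delta J$. In the expansion of $\Phi_\Delta^k$, every term containing $\Delta$ twice vanishes. Thus
$$\Phi_\Delta^k=\Phi^k+\sum_{i+j=k-1}\Phi^iE\Delta J\Phi^j.\tag{11}$$
It follows that $\Phi_\Delta$ is Schur and $J\Phi_\Delta^kE=0$ for all $k$. If $P_\Delta=M+\Phi_\Delta^\top P_\Delta\Phi_\Delta$, then
$$G^\top P_\Delta\Phi_\Delta=\sum_{k\ge0}(\Phi_\Delta^kG)^\top M\Phi_\Delta^{k+1}\tag{12}$$
is a polynomial of degree at most two in $\Delta$.

*Necessity.* Let the data be informative and take $\Phi=F-GK_z^*$. By Lemma 4, (7) holds and the observation applies. For small $\Delta$, the model $F_\Delta$ explains the data, so $K_z^*$ is optimal for it. By Lemma 1 the polynomial (12) vanishes near zero, and hence everywhere. Therefore
$$K_z^*\text{ is stabilizing and optimal for }(F_\Delta,G)\text{ for every }\Delta.\tag{13}$$
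This includes $\hat F$ and all $\hat F+E\Delta J$. So $K=K_z^*$, and (i)–(iii) hold.

*Sufficiency.* Take $\Phi=\hat F-GK$. By (ii) and the Cayley–Hamilton theorem, the observation applies. Condition (iii) says that (12) vanishes on $\mathcal T$. A polynomial of degree at most two that vanishes on $\mathcal T$ is zero. By Lemma 1, $K$ is optimal for all models $\hat F+E\Delta J$. By Lemma 3, these include all explaining systems.

*Claims (a) and (b).* Suppose that $K^{(i)}$ stabilizes $(\hat F,G)$. Multiplying (9) by $Z^{-\top}$ and $Z^{-1}$ gives a Lyapunov equation with transition matrix $\begin{bmatrix}I\\-K^{(i)}\end{bmatrix}\begin{bmatrix}\hat F&G\end{bmatrix}$. Its nonzero eigenvalues are those of $\hat F-GK^{(i)}$, so the solution is unique.

The matrix $WZ^{-1}$ maps $(z_k,u_k)$ to $w_k$ in the model $(\hat F,G)$. The solution therefore represents the cost (2) of applying $u$ at $z$ and following $K^{(i)}$ afterwards. By (4),
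$$\begin{bmatrix}z\\u\end{bmatrix}^\top\Theta^{(i+1)}\begin{bmatrix}z\\u\end{bmatrix}=z^\top(M-M_0)z+\|\hat Fz+Gu\|^2_{P_{K^{(i)}}}.$$
Hence $P^{(i)}=P_{K^{(i)}}$, and (9) is the iteration (5) for $(\hat F,G)$. Induction, Lemma 1 and (13) give (a) and (b).

*Claim (c).* If $\delta=0$, then $\hat F=F$ and the claim follows from Lemma 1. Let $\delta>0$ and $\Phi=F-GK_z^*$. We first show that
$$\mathcal S=\bigcap_{k\ge0}\ker J\Phi^k.\tag{14}$$
All models $F_\Delta$ agree on $\operatorname{im}Z_0=\ker J$, so the right side is contained in $\mathcal S$. Conversely, let $z\in\mathcal S$. There is a finite-cost trajectory from $z$ that is common to all models. By (13), $\sum_k\|\Phi_\Delta^kz\|_M^2$ is then bounded in $\Delta$. If $j$ were the first index with $J\Phi^jz\ne0$, then $\Phi_\Delta^{j+1}z=\Phi^{j+1}z+E\Delta J\Phi^jz$ would be unbounded in $\Delta$. This proves (14).

Thus $\mathcal S$ is $\Phi$-invariant and $\operatorname{im}E\subseteq\mathcal S\subseteq\ker J$. On $\mathcal S$, the matrix $F_\Delta-G\bar K^{(i)}$ equals $\hat F-GH^{(i)}$, which maps $\mathcal S$ into itself and is Schur by Lemma 1.

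The map induced by $F_\Delta-G\bar K^{(i)}$ on $\mathbb R^\nu/\mathcal S$ does not depend on $\Delta$, since $\operatorname{im}E\subseteq\mathcal S$. Represent a nonzero class by a vector $z$ with $\Pi_iz=0$. Then
$$\|(\hat F-G\bar K^{(i)})z\|_{P^{(i)}}^2=\|(\hat F-GK^{(i)})z\|_{P^{(i)}}^2=\|z\|_{P^{(i)}}^2-\|z\|_M^2 .$$
So the induced map is a strict contraction in the quotient norm. Hence $F_\Delta-G\bar K^{(i)}$ is Schur for every $\Delta$.

Optimal trajectories that start in $\mathcal S$ remain there, so the restricted problem has the optimal gain $K_z^*|_{\mathcal S}$. By Lemma 1, $H^{(i)}$ converges to it quadratically. Since $M\preceq P^{(i)}\preceq P^{(0)}$, both $\|\Pi_i\|$ and $\|I-\Pi_i\|$ are at most $\kappa=(\|P^{(0)}\|/\lambda_{\min}(M))^{1/2}$. We may therefore take
$$\epsilon_i=\kappa\big(\|H^{(i)}-K_z^*|_{\mathcal S}\|+\|K^{(i)}-K_z^*\|\big).\qquad\blacksquare$$

When $\delta=0$, conditions (i)–(iii) hold automatically. Theorem 1 thus contains the theorem of Alsalti et al. (2023a). We next determine how many samples are needed.

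**Theorem 2.** *(a) Suppose that one policy of some finite memory is optimal for all explaining systems. Then the data contain at least $(m+1)\ell+n-m$ samples.*

*(b) If $A$ is invertible, such a policy exists if and only if $\operatorname{rank}Z_0=m\ell+n$. This requires at least $(m+1)\ell+n$ samples.*

*(c) For every minimal plant and every initial state, almost every input of length $(m+1)\ell+n$ produces informative data.*

*Proof.* The data contain at least $\ell+\operatorname{rank}Z_0=(m+1)\ell+n-\delta$ samples. So (a) and (b) follow from Lemma 4 and Theorem 1.

For (c), the experiment gives the square matrix $Z_0=[z_0\ \cdots\ z_{\nu-1}]$. Its determinant is a polynomial in the inputs, so it suffices to find one input that makes it nonzero. We use the argument of Hautus (1977); see also van Waarde (2021). Choose $u_{-1}\ne0$, so that $z_0\ne0$. Suppose that $z_0,\dots,z_k$ are independent and span a proper subspace. If $Fz_k+Gu$ lay in this subspace for every $u$, then the subspace would contain $\operatorname{im}G$ and be $F$-invariant. This contradicts controllability, so some $u_k$ makes $z_0,\dots,z_{k+1}$ independent. ∎

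The lower bounds hold however the inputs are chosen, even with knowledge of the plant. Part (b) covers generic plants. It also covers all minimal plants obtained by sampling a delay-free continuous-time system, since $A$ is then a matrix exponential.

Now suppose that only bounds $\bar n\ge n$ and $\bar\ell\ge\ell$ are known. Put $L=\min\{\bar\ell,\ \ell+\bar n-n\}$. Let the columns of $Z_0^{(L)}$ be the recorded segments of length $L$ that are followed by another sample.

**Theorem 3.** *Assume that $L>\ell$ or that $A$ is invertible. Consider the minimal systems of order at most $\bar n$ and lag at most $\bar\ell$ that reproduce the data. One policy of finite memory is optimal for all of them if and only if*
$$\operatorname{rank}Z_0^{(L)}=mL+n.\tag{15}$$
*In that case the data determine $n$ and $\ell$, and Theorem 1 applies with $\delta=0$.*

*Proof.* Sufficiency is the identification result of Camlibel and Rapisarda (2024), adapted to systems without feedthrough. Assume (15), and let primes refer to one of the systems considered. The recorded segments of length $L+1$, together with input pulses in the last sample, span $\mathfrak B_{L+1}$. Hence $\mathfrak B_{L+1}\subseteq\mathfrak B'_{L+1}$, and truncation gives $\operatorname{rank}\mathscr O'_\ell\ge n$.

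If $\ell'>L$, then $L=\ell+\bar n-n$. The ranks of $\mathscr O'_j$ increase strictly up to $j=\ell'$, so $n'\ge n+\ell'-\ell>\bar n$, which is impossible. Thus $\ell'\le L$. In both systems $L$ samples determine the next output, and they do so in the same way on $\mathfrak B_L$. The systems therefore have the same impulse response and are isomorphic. Truncation also shows that $\delta=0$, and that $\ell$ is the least $j$ for which the recorded outputs are a linear function of the preceding $j$ samples. Then $n=\operatorname{rank}Z_0-m\ell$.

For necessity, the case $L=\ell$ follows from Theorem 2(b). Let $r=L-\ell\ge1$ and suppose that (15) fails. Then there are rows $\eta_x,\eta_0,\dots,\eta_{L-1}$, not all zero, such that
$$d_k=\eta_xx_k+\sum_{j=0}^{L-1}\eta_ju_{k+j}$$
vanishes whenever $w_{[k,k+L]}$ was recorded. Take $0\ne\xi\in\ker\mathscr O_{\ell-1}$ and $\tau\in\mathbb R$. Add scalar states $s^1,\dots,s^r$ to the plant:
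$$x_{k+1}=Ax_k+Bu_k+\xi s_k^1,\qquad y_k=Cx_k,$$
$$s_{k+1}^j=\tau s_k^j+s_k^{j+1}\quad(j<r),\qquad s_{k+1}^r=\tau s_k^r+d_k.$$
Without the term $d_k$, this system is observable with lag $L$. Indeed, for known inputs, $y_{[0,\ell-1]}$ determines $x_0$, and $s_0^j$ first appears in $y_{\ell+j-1}$, with coefficient $CA^{\ell-1}\xi\ne0$.

By Lemma 2, the system with the term $d_k$ has an observable realization $(A_\tau,B_\tau,C_\tau)$ of order $n+r\le\bar n$ and lag $L\le\bar\ell$. It satisfies $\operatorname{tr}A_\tau=\operatorname{tr}A+r\tau$. It reproduces the data, with the added states starting at zero, because $d_k$ first affects the output at time $k+L$.

We claim that this realization is controllable for all but finitely many $\tau$. Let $(\alpha,\beta_1,\dots,\beta_r)$ be a left eigenvector of $A_\tau$, with eigenvalue $\sigma$, that annihilates $B_\tau$. The formulas of Lemma 2 give $\beta_j=(\sigma-\tau)^{r-j}\beta_r$ and
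$$\alpha(\sigma I-A)=\beta_r\eta_x,\qquad\alpha B=-\beta_r\sum_j\sigma^j\eta_j,\qquad\alpha\xi=(\sigma-\tau)^r\beta_r .$$
Controllability of $(A,B)$ excludes $\beta_r=0$, so let $\beta_r=1$. By the first two equations, $\sigma$ is an eigenvalue of $A$ or a zero of
$$\eta_x(\sigma I-A)^{-1}B+\sum_j\sigma^j\eta_j.$$
This rational row is not identically zero, again by controllability. So $\sigma$ lies in a finite set independent of $\tau$. Each such $\sigma$ determines at most one $\alpha$, since $[\sigma I-A\ \ B]$ has full row rank. The third equation then leaves finitely many $\tau$, as claimed.

For the remaining $\tau$, let $K_\tau$ be the optimal state feedback gain. An input pulse $u$ applied at rest produces the state $B_\tau u$, while the samples observed so far do not depend on $\tau$. A common optimal policy would therefore make $K_\tau B_\tau$ independent of $\tau$. However,
$$\operatorname{tr}(K_\tau B_\tau)=\operatorname{tr}A+r\tau-\operatorname{tr}(A_\tau-B_\tau K_\tau)$$
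is unbounded in $\tau$, because $A_\tau-B_\tau K_\tau$ is Schur. ∎

## 4. Comparisons and examples

A single experiment that is PE of order $\ell+n+1$ has at least $(m+1)(\ell+n+1)-1$ samples. Algorithm 1 needs $m(n+1)$ fewer. Table 1 evaluates these counts for the dimensions considered by Alsalti et al. (2023a), with the generic lag $\ell=\lceil n/p\rceil$.

**Table 1.** Numbers of samples.

| $n$ | $p$ | $m$ | $\ell$ | PE of order $\ell+n+1$ | Algorithm 1 (optimal if $\det A\ne0$) | Lower bound for every plant |
|---|---|---|---|---|---|---|
| 3 | 2 | 1 | 2 | 11 | 7 | 6 |
| 5 | 3 | 2 | 2 | 23 | 11 | 9 |
| 10 | 6 | 5 | 2 | 77 | 22 | 17 |
| 30 | 15 | 10 | 2 | 362 | 52 | 42 |
| 50 | 20 | 15 | 3 | 863 | 98 | 83 |

Experiments of comparable length are known for identification. With feedthrough allowed, $(m+1)\ell+n+m$ samples suffice (van Waarde, 2021; Camlibel et al., 2024). What Theorem 2 adds is that learning only the optimal policy saves at most $m$ samples over identifying (1), and none if $A$ is invertible. The following example shows that a saving can occur.

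Let $a_k,u_k\in\mathbb R^m$, $b_k,c_k\in\mathbb R$ and $0\ne\theta\in\mathbb R^m$. With $v_k=u_k+\frac74a_k$, consider
$$a_{k+1}=2a_k+u_k,\qquad b_{k+1}=\theta^\top v_k,\qquad c_{k+1}=b_k,\qquad y_k=(a_k,c_k).$$
This plant is unstable and minimal, with $n=m+2$ and $\ell=2$. Take $Q_y=7I$ and $R=2I$. The identity
$$7\|a\|^2+2\|u\|^2+14\|2a+u\|^2=14\|a\|^2+16\|v\|^2$$
shows that every finite-cost trajectory has cost
$$14\|a_0\|^2+7b_0^2+7c_0^2+\sum_{k\ge0}\big(16\|v_k\|^2+7(\theta^\top v_k)^2\big).$$
For every $\theta$, the optimal policy is therefore
$$u_k=-\tfrac74(2a_{k-1}+u_{k-1}).$$

Use $(a_{k-2},b_{k-2},c_{k-2},v_{k-2},v_{k-1})$ as coordinates of $z_k$. Record transitions whose initial windows span the subspace $v_{k-2}=0$. Then $\delta=m$ and we may take $Jz_k=v_{k-2}$. The successors supply the missing directions, so (7) holds. The matrix $E$ changes the newest value of $c$, so passing from $F$ to $F_\Delta$ replaces $\theta^\top$ by $\theta^\top+\Delta$. By Lemma 3, the explaining systems are exactly the plants above, with $\theta\ne0$ arbitrary.

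These data are informative, although they say nothing about $\theta$. Hence the bound $\delta\le m$ is sharp for every $m$. The full-rank conditions of the methods discussed in Section 1 fail for these window data, while Theorem 1 applies.

For $m=1$, a single trajectory suffices. Start from $(a_0,b_0,c_0)=(1,1,0)$, apply $v_0=\dots=v_3=0$ and $v_4=1$, and record $w_0,\dots,w_5$. The columns of $Z_0$ are
$$(1,1,0,0,0),\quad(\tfrac14,0,1,0,0),\quad(\tfrac1{16},0,0,0,0),\quad(\tfrac1{64},0,0,0,1),$$
which span the required subspace. These six samples attain the bound of Theorem 2(a), whereas identification needs seven.

## 5. Conclusion

For a minimal plant of known order and lag, off-policy Q-learning can be made to converge quadratically, through stabilizing policies, on every noise-free data set that determines the optimal output feedback. Such data are recognized by a rank condition, one Riccati solution and polynomially many Lyapunov equations. They must identify the plant if the state matrix is invertible, or if both the order and the lag are strictly overestimated. Otherwise they need not, even for an unstable plant.

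Noisy data are not treated here. For singular state matrices, two cases also lack an exact test: policies with memory longer than $\ell$ when the order is known, and an exact lag bound combined with an overestimated order. The necessary conditions of Lemma 4(a) hold in both.

## References

M. Alsalti, V. G. Lopez, and M. A. Müller. An efficient data-based off-policy Q-learning algorithm for optimal output feedback control of linear systems. arXiv preprint, December 2023a.

M. Alsalti, V. G. Lopez, and M. A. Müller. Notes on data-driven output-feedback control of linear MIMO systems. arXiv preprint, 2023b.

M. K. Camlibel and P. Rapisarda. Beyond the fundamental lemma: from finite time series to linear system. arXiv:2405.18962, 2024.

M. K. Camlibel, H. J. van Waarde, and P. Rapisarda. The shortest experiment for linear system identification. arXiv:2407.12509, 2024.

M. L. J. Hautus. A simple proof of Heymann's lemma. *IEEE Transactions on Automatic Control*, 22(5), 1977.

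G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4), 1971.

R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering*, 86(1), 1964.

F. L. Lewis and K. G. Vamvoudakis. Reinforcement learning for partially observable dynamic processes: adaptive dynamic programming using measured output data. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 41(1), 2011.

H. Lin and J. Huang. Data-driven output feedback based analysis and control for unknown discrete-time linear system. arXiv:2608.18452, 2026.

V. G. Lopez, M. Alsalti, and M. A. Müller. Efficient off-policy Q-learning for data-based discrete-time LQR problems. *IEEE Transactions on Automatic Control*, 68(5), 2023.

J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 8(2), 1986.

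S. A. A. Rizvi and Z. Lin. Output feedback Q-learning control for the discrete-time linear quadratic regulator problem. *IEEE Transactions on Neural Networks and Learning Systems*, 30(5), 2019.

H. L. Trentelman, A. A. Stoorvogel, and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

H. J. van Waarde. Beyond persistent excitation: online experiment design for data-driven modeling and control. arXiv:2102.11193, 2021.

H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 65(11), 2020. Theorem numbering as in arXiv:1908.00468.

J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4), 2005.

J. Xie, Y.-H. Ni, Y. Yang, and B. Xu. An efficient data-driven framework for linear quadratic output feedback control. arXiv:2508.20748, 2025.
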